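# A doubly exponential lower bound for an infeasible interior-point algorithm without the gap safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno's infeasible interior-point predictor-corrector algorithm starts at $\gamma_0\rho(e,0,e)$ and takes $O(nL)$ iterations, for any constant $\gamma_0\in(0,1]$ and any constant centering parameter $\beta_1\in(0,1)$. Its step rule contains a safeguard that keeps the gap from falling faster than the infeasibility. We remove the safeguard and consider problems that have an optimal solution of maximum norm at most $\rho$. If $\gamma_0(1+\beta_1)<1$, then $2^{2^{\Omega(n)}}$ iterations can be needed to reduce the infeasibility by a constant factor. For rational $\beta_1$ the examples have encoding length $O(n^3)$. If $\gamma_0(1+\beta_1)>1$, $\beta_1>1/3$ and $n$ is large, the $O(nL)$ bound survives. We also show that, below the same threshold, the Kojima-Megiddo-Mizuno algorithm with its original neighborhood and equal step lengths can need $\Omega(1/\epsilon)$ iterations in fixed dimension to reach gap $\epsilon$. Above the threshold it is polynomial under an explicit condition on its parameters.

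**Key Words:** Lower Bound, Linear Programming, Infeasible Interior-Point Algorithm, Predictor-Corrector.

**Abbreviated Title:** A doubly exponential lower bound.

## 1 Introduction

An infeasible interior-point algorithm must drive two quantities to zero, the residual of the linear constraints and the gap $x^Tz$. Kojima, Megiddo and Mizuno [4] obtain global convergence by keeping the gap above a multiple of the residual until the residual meets its tolerance. Zhang [12] and Mizuno [7] obtain polynomial bounds by requiring, throughout the run, that the gap has not been reduced by a larger factor than the residual. We call this requirement the *safeguard*. With it, Mizuno proves bounds of $O(n^2L)$ iterations for the algorithm of [4] and $O(nL)$ iterations for a variant of the predictor-corrector algorithm of Mizuno, Todd and Ye [8].

One may hope that the safeguard is only a device of the proofs. The Newton direction aims to remove all of the residual but only part of the gap, so the safeguard holds to first order. Practical step rules, such as that of Lustig, Marsten and Shanno [5], do not enforce it.

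In this paper, we show that deleting this one inequality from Mizuno's $O(nL)$ algorithm can make the number of iterations at least doubly exponential in $n$. This happens whenever the parameters satisfy $\gamma_0(1+\beta_1)<1$. For $\beta_1>1/3$ and large $n$ the threshold is sharp. With $\beta_1=1/2$, for example, the algorithm keeps its $O(nL)$ bound from $0.67\rho(e,0,e)$, and its worst case is at least doubly exponential from $0.66\rho(e,0,e)$. In Section 5 we show that, below the threshold, Mizuno's change to the neighborhood of [4] is also indispensable.

Earlier lower bounds are of a different kind. Todd and Ye [11] give an $\Omega(n^{1/3})$ bound for long-step algorithms. Allamigeon, Benchimol, Gaubert and Joswig [1] give a singly exponential bound for feasible algorithms, on data of exponential length. Gu and Roos [2] show that a key estimate in the $O(nL)$ analysis of a full-Newton step algorithm is tight. Mizuno, Todd and Ye [9] and Haeser, Hinder and Ye [3] study how the relative rates of gap and residual affect the limits of the iterates. We know of no earlier doubly exponential bound for an interior-point algorithm for linear programming.

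Our example contains a form of Murty's parametric linear program [10], which has exponentially many breakpoints. The second exponential comes from a feedback. Every iteration shrinks the gap, and a smaller gap makes the next breakpoint cost more iterations.

## 2 The algorithm without the safeguard

For an $m\times n$ matrix $A$ of rank $m$, consider

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+z=c,\ z\ge0\}.$$

All problems in this paper satisfy the following hypothesis, so we omit tests for infeasibility.

**(H)** There are optimal solutions $x^*$ and $(y^*,z^*)$ with $\|(x^*,z^*)\|_\infty\le\rho$.

Fix constants $0<\beta_1<\beta_2<1$ and $0<\gamma_0\le1$, and abbreviate $\beta=\beta_1$. The initial point is $(x^1,y^1,z^1)=\gamma_0\rho(e,0,e)$, where $e$ is the vector of ones. We write $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, $v=Xz$ and $\mu=x^Tz/n$. The Newton direction at a point with $x,z>0$ is the unique solution of

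$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad Z\Delta x+X\Delta z=\beta\mu e-v.\tag{1}$$

Quantities after a step of length $\alpha$ are written $x(\alpha)$, $\mu(\alpha)$, and so on. We say that $(x,z)$ has *level* $\theta$ if, for some $y$,

$$(Ax-b,\ A^Ty+z-c)=\theta\,(Ax^1-b,\ A^Ty^1+z^1-c).\tag{2}$$

A step of length $\alpha$ multiplies the level by $1-\alpha$. The safeguard is the inequality

$$x^Tz\ge\theta\,(x^1)^Tz^1.\tag{3}$$

Let $\mathcal N_2(t)=\{(x,y,z):x,z>0,\ \|v-\mu e\|\le t\mu\}$.

**Algorithm A**

**Step 1:** Set $k=1$ and $\theta_1=1$.

**Step 2:** Stop if $(x^k)^Tz^k\le\epsilon$, $\|Ax^k-b\|\le\epsilon_p$ and $\|A^Ty^k+z^k-c\|\le\epsilon_d$.

**Step 3:** Solve (1) at $(x^k,y^k,z^k)$.

**Step 4:** Let $\alpha_k$ be the supremum of those $\tilde\alpha\le1$ such that, for all $\alpha\in[0,\tilde\alpha]$, the point $(x(\alpha),y(\alpha),z(\alpha))$ lies in $\mathcal N_2(1/2)$ and

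$$\mu(\alpha)\le(1-\alpha(1-\beta_2))\mu_k.\tag{4}$$

**Step 5:** Let $(x',y',z')$ be the point at $\alpha=\alpha_k$, and set $\theta_{k+1}=(1-\alpha_k)\theta_k$. Halt if its gap is zero.

**Step 6:** Solve (1) at $(x',y',z')$ with the right-hand sides replaced by $0$, $0$ and $\mu'e-v'$. Take the full step to obtain $(x^{k+1},y^{k+1},z^{k+1})$. Replace $k$ by $k+1$ and return to Step 2.

Step 6 changes neither the level nor $\mu$, and it maps $\mathcal N_2(1/2)$ into $\mathcal N_2(1/4)$ ([8]; Lemma 4.2 of [7]). If (3) is added to the conditions of Step 4, we obtain Mizuno's algorithm. By Theorem 4.1 of [7], under (H) that algorithm meets the tolerances in $O(nL')$ iterations for every choice of the constants, where

$$L'=\max\{1,\ \ln((x^1)^Tz^1/\epsilon),\ \ln(\|Ax^1-b\|/\epsilon_p),\ \ln(\|A^Ty^1+z^1-c\|/\epsilon_d)\}.$$

Our two main results follow. They are proved in Sections 3 and 4.

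**Theorem 2.1** *Let $\gamma_0(1+\beta_1)<1$ and $\rho=1/\gamma_0$. There are constants $\delta,\theta_*>0$ and, for infinitely many $n$, a problem with $n$ variables satisfying (H), with the following property. If $\epsilon_p\le\beta_1\theta_*$, then Algorithm A performs at least*

$$2^{2^{\delta n}}$$

*iterations, all with $\theta_k>\theta_*$. If $\beta_1$ is rational, the problem has rational data of encoding length $O(n^3)$.*

**Theorem 2.2** *Let $\gamma_0(1+\beta_1)>1$ and $\beta_1>1/3$. There are constants $\delta>0$ and $n_0$ such that, on every problem satisfying (H) with $n\ge n_0$, Algorithm A maintains $x^Tz\ge\delta\theta\,(x^1)^Tz^1$ and reaches a point meeting the tolerances in $O(nL')$ iterations.*

With fixed tolerances, the problems of Theorem 2.1 have $L'=O(\ln n)$, so Mizuno's algorithm needs only $O(n\ln n)$ iterations on them. They are finely tuned, and we make no claim about typical problems. We leave open the case $\gamma_0(1+\beta_1)=1$, and the case $\gamma_0(1+\beta_1)>1$ with $\beta_1\le1/3$.

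By scaling $b$, $c$, the iterates and the tolerances, we assume from now on that $\gamma_0\rho=1$. Then $x^1=z^1=e$, and the threshold is $\rho=1+\beta$. Put $\pi_i=\Delta x_i\Delta z_i$, and let $\bar\pi$ be the mean of the $\pi_i$. The last equation of (1) gives

$$v(\alpha)=(1-\alpha)v+\alpha\beta\mu e+\alpha^2\pi,\qquad \mu(\alpha)=(1-\alpha+\alpha\beta)\mu+\alpha^2\bar\pi,\tag{5}$$

$$\frac{x_i(\alpha)}{x_i}+\frac{z_i(\alpha)}{z_i}=2-\alpha+\frac{\alpha\beta\mu}{v_i},\qquad \pi_i\le\frac{(\beta\mu-v_i)^2}{4v_i}.\tag{6}$$

## 3 Proof of Theorem 2.1

We begin with a property of Algorithm A that holds on every problem.

**Lemma 3.1** *Suppose that iteration $k$ does not halt. Then each component of $(x,z)$ grows by a factor of at most $7/3$ in Step 5 and at most $3$ in Step 6. Moreover $\mu_{k+1}\le(1-\delta_1/n)\mu_k$ for a constant $\delta_1\in(0,1)$.*

**Proof:** Since $3\mu/4\le v_i\le5\mu/4$, the sum of the two positive ratios in (6) is at most $7/3$. The corresponding sum in Step 6 is $1+\mu'/v_i'\le3$.

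By (6), $\pi_i\le v_i/4\le\mu/3$. Hence (4) holds strictly for $0<\alpha\le\beta_2-\beta$. If $\alpha_k\ge\min\{\beta_2-\beta,1/(4\sqrt n)\}$, the last claim follows from (4). It is also clear if $\mu_{k+1}\le3\mu/4$. In the remaining case the step ends on the boundary of $\mathcal N_2(1/2)$, so (5) gives

$$\tfrac38\mu\le\|(1-\alpha_k)(v-\mu e)+\alpha_k^2(\pi-\bar\pi e)\|\le\tfrac14\mu+\alpha_k^2\|\pi\|_1.$$

Writing $t^+=\max\{t,0\}$, we obtain

$$n\alpha_k^2\bar\pi=2\alpha_k^2\sum_i\pi_i^+-\alpha_k^2\|\pi\|_1\le\frac\mu{24}-\frac\mu8.$$

Thus $\mu_{k+1}\le(1-1/(12n))\mu$. □

We now construct the problem. Since $\rho>1+\beta$, we can fix a rational $a$ with $\beta<a<\min\{1,\rho-1\}$, and an integer $K\ge5$ with $(1+a)(1+5/K)\le\rho$. Put

$$\kappa=1+a-\beta,\qquad T=\frac{a-\beta}{1+a},\qquad \omega(\theta)=1+a(1-\theta),\qquad \tau(\theta)=\frac{\kappa(1-\theta)-1}{T\omega(\theta)}.$$

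Then $1<\kappa<2$ and $0<T<1/2$. The function $\tau$ is strictly decreasing on $[0,1]$, with $\tau(0)=1$ and $\tau(1-1/\kappa)=0$. Define $\theta_*$ by $\tau(\theta_*)=1/2$.

Let $d\ge1$ be an integer and let $0<\eta\le T$. We index $R^N$, where $N=1+(K+2)d$, by $\{0\}\cup I\cup J\cup F$ with $|I|=|J|=d$ and $|F|=Kd$. Let $e_0$ be the unit vector of index $0$. Define a lower triangular $d\times d$ matrix $C$ and a vector $f\in R^d$ by

$$C_{jj}=4^{-j},\qquad C_{jl}=2\cdot4^{-j}(-2)^{j-l}\quad(l<j),\qquad f_j=-(-1/2)^j.$$

Define a skew-symmetric $N\times N$ matrix $S$ by

$$\begin{aligned}(S\xi)_0&=e^T\xi_I+(e+f)^T\xi_J+e^T\xi_F,&(S\xi)_I&=-C^T\xi_J-\xi_0e,\\ (S\xi)_J&=C\xi_I-\xi_0(e+f),&(S\xi)_F&=-\xi_0e.\end{aligned}$$

Finally put $p=ae+\eta e_0$, $r=TSp+\kappa e+\eta e_0$ and $b=e-TSe-r$. Our problem, with $x=(u,s)$ and $n=2N$, is

$$\min\{b^Tu:\ s-TSu=b,\ u\ge0,\ s\ge0\}.$$

Its initial primal residual is $r$. Since $p^Tr\ge\|p\|^2$, we have $\|r\|\ge\|p\|>\beta$.

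The primal part of (2) reads

$$s=TSu+b+\theta r.\tag{7}$$

After $y$ is eliminated, the dual part is the same equation for $z=(s,u)$. The initial point respects this symmetry and the Newton systems have unique solutions. So every point generated has the form $x=(u,s)$, $z=(s,u)$, with $\mu=u^Ts/N$.

The solutions of (7) are

$$u=\omega(e+\xi)+(1-\theta)\eta e_0,\qquad s=T\omega(S\xi-\tau e)-(1-\theta)\eta e_0\qquad(\xi\in R^N).\tag{8}$$

In particular,

$$u_0=\ell(\theta)-s_j/T\quad(j\in F),\qquad\text{where }\ \ell(\theta)=\omega(1-\tau)+(1-\theta)\eta.\tag{9}$$

The function $\ell$ is affine and positive on $[0,1]$, with slope $\kappa/T-a-\eta>1/2$.

**Lemma 3.2** *For each $\theta\in[0,1]$ with $\tau\ge-2^{-d}$, equation (7) has a solution $(\hat u,\hat s)\ge0$ with $\hat u^T\hat s=0$ and the following properties, where $i$ is the last index of $I$.*

*(a) $\hat u_0=\ell(\theta)$, and $\hat u_j\ge1/2$ for $j\in F$.*

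*(b) If $\tau=h2^{1-d}$ for an integer $h\ge0$, then $\hat u_i\ge1$ for even $h$, and $\hat s_i\ge T4^{-d}$ for odd $h$.*

*(c) If $\theta=0$, then $\|(\hat u,\hat s)\|_\infty\le\rho$. Hence (H) holds.*

**Proof:** We choose $\xi$ in (8). Take $\xi_0=-\tau$. Then $\hat u_0=\ell(\theta)$ and

$$\hat s_F=0,\qquad \hat s_I=-T\omega C^T\xi_J,\qquad \hat s_J=T\omega(C\xi_I+\tau f).$$

Let $g_1=1-2\tau$ and $g_{j+1}=2|g_j|-1$, and take $(\xi_I)_j=g_j^+-1$. Since $g_{j+1}-1=4(\xi_I)_j-2(g_j-1)$, induction gives

$$g_j-1=(-2)^j\tau-2\sum_{l<j}(-2)^{j-l}(\xi_I)_l,\qquad\text{so}\qquad (C\xi_I+\tau f)_j=4^{-j}(g_j^+-g_j).$$

Next let $R_d=0$. For $j=d,\ldots,1$, take $(\xi_J)_j=-R_j$ if $g_j\ge0$ and $(\xi_J)_j=-1$ otherwise, and put $R_{j-1}=-(\xi_J)_j-R_j/2$. Then $R_{j-1}$ equals $R_j/2$ or $1-R_j/2$, so all $R_j$ lie in $[0,1]$. Also $R_j=2\sum_{l>j}(-1/2)^{l-j}(\xi_J)_l$, whence

$$(C^T\xi_J)_j=4^{-j}((\xi_J)_j+R_j).$$

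Therefore the $j$th components of $(\hat u_I,\hat s_I,\hat u_J,\hat s_J)/\omega$ are

$$(g_j,\ 0,\ 1-R_j,\ 0)\ \text{ if } g_j\ge0,\qquad (0,\ T4^{-j}(1-R_j),\ 0,\ T4^{-j}|g_j|)\ \text{ if } g_j<0.$$

These are nonnegative and complementary.

To make $\hat s_0=0$, we take the components of $\xi_F$ equal, with

$$e^T\xi_F=\tau-e^T\xi_I-(e+f)^T\xi_J+(1-\theta)\eta/(T\omega).$$

If $\tau\ge0$ then $|g_j|\le1$, and if $\tau<0$ then $g_j=1-2^j\tau\le2$. So the right-hand side lies in $[-2d,5d]$, and the components of $\xi_F$ lie in $[-2/K,5/K]$. This gives (a) and (c).

Finally, as $\tau$ runs through $[0,1]$, the function $g_j$ moves linearly back and forth between $1$ and $-1$ on $2^{j-1}$ intervals of equal length. Thus $g_d=(-1)^h$ at $\tau=h2^{1-d}$. Since $R_d=0$, this gives (b). □

Since $S$ is skew-symmetric, any solution $(u,s)$ of (7) at the same level satisfies $(u-\hat u)^T(s-\hat s)=0$, that is,

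$$\hat u^Ts+\hat s^Tu=N\mu.\tag{10}$$

The next lemma shows that the first step nearly closes the gap while the level stays above $1-1/\kappa$.

**Lemma 3.3** *We have $0<\mu_2\le12\eta$ and $-16\eta/T\le\tau(\theta_2)<0$.*

**Proof:** The direction $\Delta u=p$, $\Delta s=-\kappa e-\eta e_0$ follows the line $\xi=0$, $\theta=1-\alpha$ in (8), and it satisfies $\Delta u+\Delta s=(\beta-1)e$. So it is the first Newton direction. Put $\eta'=\eta(a+\kappa+\eta)\in[\eta,4\eta]$. Along the step,

$$u_js_j=(1+a\alpha)(1-\kappa\alpha)=-T\omega^2\tau\quad(j\ne0),\qquad u_0s_0=-T\omega^2\tau-\alpha^2\eta'.\tag{11}$$

Condition (4) holds because $\bar\pi<0$. Also $\|v(\alpha)-\mu(\alpha)e\|=\sqrt{2-2/N}\,\alpha^2\eta'$. Hence the step ends at the first $\alpha$ with $\mu(\alpha)=2\sqrt{2-2/N}\,\alpha^2\eta'$, which comes before $1/\kappa$. There $0<\mu\le12\eta$ and $0<-T\omega^2\tau=\mu+\alpha^2\eta'/N\le16\eta$. □

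For the rest of this section let $\eta=8^{-d}$, with $d$ sufficiently large. Then Lemma 3.2 applies at every level in $[0,\theta_2]$. If $\beta$ is rational, each entry of the data has $O(d)$ bits.

**Lemma 3.4** *If $\epsilon_p\le\beta\theta_*$, the algorithm neither stops nor halts in an iteration with $\theta_k>\theta_*$.*

**Proof:** It does not stop in Step 2, because $\theta_k\|r\|>\epsilon_p$. Suppose that it halts in Step 5 at $(u',s')$. Then $k\ge2$. By (10) and Lemma 3.2(a), $s_0'=0$ and $s_F'=0$. So (6) gives $u_0'/u_0^k\ge1+4\beta/5$, and (9) gives $u_0'=\ell(\theta_{k+1})\le\ell(\theta_k)$.

On the other hand, (9) and (10) give $u_0^k\ge\ell(\theta_k)-24N\eta/T$, where $\ell(\theta_k)\ge1/2$. For large $d$ these inequalities are incompatible. □

If $\theta_k>\theta_*$ for all $k$, the theorem holds. Otherwise, for $h=1,\ldots,2^{d-2}$, let $k_h\ge2$ be the iteration with

$$\tau(\theta_{k_h})<h2^{1-d}\le\tau(\theta_{k_h+1}).$$

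Let $W_h$ be the point of its predictor segment at which $\tau=h2^{1-d}$.

Let $h$ be odd, and let $i$ be the last index of $I$. By (10) and Lemma 3.2(b), $u_i\le N4^d\mu_{k_h}/T$ at $W_h$. At $W_{h+1}$ we have $s_i\le N\mu$ and $u_is_i\ge\mu/2$, so $u_i\ge1/(2N)$.

Since $u_i$ is affine on each segment, the factor $7/3$ of Lemma 3.1 also bounds its growth over any part of a predictor segment. So $u_i$ grows by a factor of at most $7^{k_{h+1}-k_h+1}$ from $W_h$ to $W_{h+1}$. By Lemmas 3.1 and 3.3, for large $d$,

$$7^{k_{h+1}-k_h+1}\ge\frac{T}{2N^24^d\mu_{k_h}}\ge\frac{T2^d}{24N^2}\exp\Big(\frac{\delta_1(k_h-2)}n\Big)\ge7\exp\Big(\frac{\delta_1k_h}n\Big).$$

Thus $k_{h+1}\ge(1+\delta_1/(2n))k_h$ for each of the $2^{d-3}$ odd values of $h$. The sequence $k_h$ is nondecreasing and $n\le2(K+3)d$. Hence, for large $d$,

$$k_{2^{d-2}}\ge\Big(1+\frac{\delta_1}{2n}\Big)^{2^{d-3}}\ge2^{2^{d/2}}.$$

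This proves Theorem 2.1 with $\delta=1/(4K+12)$.

## 4 Proof of Theorem 2.2

For $w=(x,z)$ and $w'=(x',z')$, put

$$Q(w)=x^Tz/n,\qquad\langle w,w'\rangle=(x^Tz'+z^Tx')/n.$$

Then $Q(w-w')=Q(w)+Q(w')-\langle w,w'\rangle$. Let $w^*$ be the solution in (H), and let $h=w^1-w^*$. We have $\|h\|_\infty\le\rho$ and, by complementarity, $\|w^*\|_1\le n\rho$.

If $w$ and $w'$ have levels $\theta$ and $\theta'$, the two parts of $w-w'-(\theta-\theta')h$ lie in the kernel of $A$ and the range of $A^T$. So $Q$ vanishes on this vector. Expanding, we get

$$Q(w-w')=(\theta-\theta')(V-V'),\qquad\text{where }\ V=\langle w-w^*,h\rangle-\theta Q(h)\tag{12}$$

and $V'$ is defined likewise.

For $w\ge0$ and $\theta>0$, let $G=\mu/\theta$. Taking $w'=w^*$ in (12) gives $V=G-\langle w,w^*\rangle/\theta$. For $0<\nu\le\beta$ we use the potential $\Phi=V+\nu G$. It satisfies

$$\Phi(w)\le(1+\nu)G,\qquad\Phi(w^1)\ge1+\nu-\rho.\tag{13}$$

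So $G$ stays away from zero if $1+\nu>\rho$ and $\Phi$ does not decrease.

**Lemma 4.1** *Let $\Delta=(\Delta x,\Delta z)$ be the Newton direction at $w>0$, of level $\theta>0$, and suppose $\bar\pi\le\chi\mu$ with $\chi\ge0$. If $0<\alpha<1$ and $w'=w+\alpha\Delta\ge0$, then*

$$\Phi(w')-\Phi(w)\ge\alpha G\min\{\beta-\nu,\ \nu\beta-\chi\}.$$

**Proof:** By (12), $D=V'-V=-\alpha\bar\pi/\theta\ge-\alpha\chi G$. By (5),

$$G'-G=\frac{\alpha}{1-\alpha}(\beta G-D).$$

If $D\ge\beta G$, then $G'\ge0$ shows that the change in $\Phi$ is at least $D-\nu G\ge(\beta-\nu)G$. Otherwise the change is at least

$$D+\nu\alpha(\beta G-D)=(1-\nu\alpha)D+\alpha\nu\beta G\ge\alpha G(\nu\beta-\chi).\qquad\square$$

For $w>0$ and $\psi=(\psi^x,\psi^z)$, define a norm and a seminorm by

$$\|\psi\|_w^2=\frac1n\sum_i\frac{(z_i\psi_i^x)^2+(x_i\psi_i^z)^2}{v_i},\qquad \sigma(\psi)^2=\frac1n\sum_i\frac{(z_i\psi^x_i+x_i\psi^z_i)^2}{v_i}.$$

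Then $\sigma(\psi)^2=\|\psi\|_w^2+2Q(\psi)\le2\|\psi\|_w^2$. By the triangle inequality,

$$Q(\psi-\psi')=0\quad\text{implies}\quad\|\psi\|_w\le\|\psi'\|_w+\sigma(\psi-\psi')\le\sigma(\psi)+3\|\psi'\|_w.\tag{14}$$

The next lemma is essentially the estimate in Section 3 of Mizuno [7].

**Lemma 4.2** *Let $w>0$ have level $\theta\in[0,1]$, with $v\ge\gamma\mu e$ and $\mu\ge\delta\theta$ for positive constants $\gamma$ and $\delta$. Then $\|\pi\|_1=O(n^2\mu)$.*

**Proof:** Expanding $Q(w-\theta w^1-(1-\theta)w^*)=0$ gives

$$\theta\|w\|_1/n\le\mu+\theta^2+\theta(1-\theta)\rho=O(\mu).$$

Hence $\|\theta h\|_w^2\le\theta^2\rho^2\|w\|_1^2/(n\gamma\mu)=O(n\mu)$. Also $\sigma(\Delta)^2=O(\mu)$ by (1), and $Q(\Delta+\theta h)=0$. So (14) gives $\|\pi\|_1\le n\|\Delta\|_w^2=O(n^2\mu)$. □

Lemma 4.1 does not cover the corrector, which may change $V$. We therefore evaluate $\Phi$ at exact centers. A point $w>0$ of level $\theta$ is strictly feasible for the perturbed pair defined by (2). So that pair has a path of centers (Megiddo [6]), and there is a unique $\tilde w>0$ of level $\theta$ with $\tilde X\tilde z=\mu e$. Step 6 leaves $\tilde w$ unchanged.

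Since $\rho<1+\beta$ and $\beta>1/3$, we can fix $\nu\in(0,\beta)$ with $1+\nu>\rho$ and $\nu\beta>(1-\beta)^2/4$.

**Lemma 4.3** *There is a constant $n_0$ such that the following holds for $n\ge n_0$. Let $w\in\mathcal N_2(1/4)$ have level $\theta>0$, and let $w'=w+\alpha\Delta\in\mathcal N_2(1/2)$ with $0<\alpha<1$ and $\mu'\le\mu$. Then $\Phi(\tilde w')\ge\Phi(\tilde w)$.*

**Proof:** For $P,R>0$ we have

$$(P-1)(R-1)=(\sqrt{PR}-1)^2-(\sqrt P-\sqrt R)^2,\qquad |P-1|\le\sqrt P\,|\sqrt P-\sqrt R|+|\sqrt{PR}-1|.\tag{15}$$

First take $P_i=x_i/\tilde x_i$ and $R_i=z_i/\tilde z_i$, so that $P_iR_i=v_i/\mu$. From $Q(w-\tilde w)=0$ and $w\in\mathcal N_2(1/2)$ we get

$$\sum_i(\sqrt{P_i}-\sqrt{R_i})^2=\sum_i(\sqrt{v_i/\mu}-1)^2\le1/4.$$

So these ratios lie between two positive absolute constants. By (15), their deviations from $1$ have Euclidean norm $O(1)$. The same holds for $w'$ and $\tilde w'$.

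Put $\lambda=\mu'/\mu$, $q=Q(w'-w)/\mu$ and $\tilde q=Q(\tilde w'-\tilde w)/\mu$. By (5), $0\le1-\lambda=\alpha(1-\beta)-q$. By (12),

$$E:=\frac{\Phi(\tilde w')-\Phi(\tilde w)}{G}=-\frac{\tilde q}\alpha+\nu\,\frac{\alpha\beta+q}{1-\alpha}.$$

We compare $\tilde q$ with $q$ in two ways. We have

$$q=1+\lambda-\frac1n\sum_i\frac{v_i}{\mu}\Big(\frac{x_i'}{x_i}+\frac{z_i'}{z_i}\Big),\qquad \tilde q=1+\lambda-\frac1n\sum_i\Big(\frac{\tilde x_i'}{\tilde x_i}+\frac{\tilde z_i'}{\tilde z_i}\Big).$$

The ratios in the first sum lie in $(0,7/3)$ by (6). By the first paragraph, the ratios in the second sum are $O(1)$, and the two vectors of summands differ by $O(1)$ in Euclidean norm. Hence

$$|\tilde q-q|=O(n^{-1/2}).\tag{16}$$

Now apply (15) with $P_i=\tilde x_i'/\tilde x_i$ and $R_i=\tilde z_i'/\tilde z_i$, whose product is $\lambda$. This gives

$$H:=(1-\sqrt\lambda)^2-\tilde q=\frac1n\sum_i(\sqrt{P_i}-\sqrt{R_i})^2\ge0,\qquad\|\tilde w'-\tilde w\|_w^2=O(\mu)\,(H+(1-\lambda)^2).$$

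The displacements $w'-w$ and $\tilde w'-\tilde w$ change the level equally, so (14) applies to them. We have $-2\mu q\le\|w'-w\|_w^2$ and $\sigma(w'-w)^2=O(\alpha^2\mu)$. Therefore $-q\le B(\alpha^2+H+(1-\lambda)^2)$ for an absolute constant $B$. Since $1-\lambda\le\alpha+|q|$, we obtain

$$-\tilde q\ge-q/B-5(\alpha^2+q^2).\tag{17}$$

Choose a sufficiently small constant $\zeta\in(0,1/3)$, and then $n_0$ sufficiently large. There are three cases.

*Case 1: $\alpha\ge\zeta^2$.* We have

$$\frac1n\sum_i\frac\mu{v_i}=1+\frac1n\sum_i\frac{(v_i-\mu)^2}{\mu v_i}\le1+\frac1{12n}.$$

By (6), Lemma 4.1 applies with $\chi=(1-\beta)^2/4+O(1/n)$. It shows that the expression for $E$, with $q$ in place of $\tilde q$, is at least a positive constant times $\zeta^2$. By (16), $E\ge0$ for large $n$.

*Case 2: $\alpha<\zeta^2$ and $q\ge-\zeta\alpha$.* Here $1-\lambda\le\alpha(1-\beta+\zeta)\le\zeta^2$. From $H\ge0$ we get $\tilde q\le(1-\lambda)^2/(4\lambda)$. Hence

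$$\frac E\alpha\ge\nu(\beta-\zeta)-\frac{(1-\beta+\zeta)^2}{4(1-\zeta^2)},$$

which is positive for small $\zeta$.

*Case 3: $\alpha<\zeta^2$ and $q<-\zeta\alpha$.* Here $E\ge-\tilde q/\alpha-2|q|$, so it suffices to show $-\tilde q\ge2\zeta^2|q|$. If $|q|\ge\zeta$, this follows from (16) for large $n$. If $|q|<\zeta$, then $\alpha^2+q^2\le2\zeta|q|$. So (17) gives $-\tilde q\ge(1/B-10\zeta)|q|$, which is enough for small $\zeta$. □

Since $\tilde w^1=w^1$, Lemma 4.3 and (13) give $\mu\ge\delta\theta$ on every predictor segment, with $\delta=1-\rho/(1+\nu)$. The endpoints are included by continuity, and the inequality is trivial once $\theta=0$. In particular, the algorithm can halt in Step 5 only at an optimal solution.

Lemma 4.2 now applies at every iterate. Let $\alpha\le\delta_2/n$ for a small constant $\delta_2$. By (5), condition (4) holds, $\mu(\alpha)\ge(1-\alpha)\mu$, and

$$\|v(\alpha)-\mu(\alpha)e\|\le(1-\alpha)\mu/4+O(\delta_2^2)\mu\le\mu(\alpha)/2.$$

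So $\alpha_k\ge\delta_2/n$. The level and the gap both shrink by a factor $1-\Omega(1/n)$ in every iteration, and Theorem 2.2 follows.

## 5 The Kojima-Megiddo-Mizuno algorithm

For a constant $\gamma\in(0,1)$, the neighborhood $\mathcal N$ of [4] consists of the points with $x,z>0$ and $v\ge\gamma\mu e$ that satisfy both of the conditions

$$\begin{aligned}&x^Tz\ge\gamma_p\|Ax-b\|\quad\text{or}\quad\|Ax-b\|\le\epsilon_p,\\ &x^Tz\ge\gamma_d\|A^Ty+z-c\|\quad\text{or}\quad\|A^Ty+z-c\|\le\epsilon_d.\end{aligned}\tag{18}$$

Here $\gamma_p,\gamma_d>0$ are any numbers for which the initial point lies in $\mathcal N$.

Let **Algorithm B** be Algorithm A with $\mathcal N$ in place of $\mathcal N_2(1/2)$ and without the corrector, so that the point of Step 5 is the next iterate. This is the algorithm of [4] with Mizuno's initial point and equal step lengths. His $O(n^2L')$ bound (Theorem 2.1 of [7]) is proved after (18) is replaced by the safeguard.

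**Theorem 5.1** *(a) Let $\gamma_0(1+\beta_1)<1$ and $\rho=1/\gamma_0$, and fix $\epsilon_p,\epsilon_d>0$. There is an $n$ such that, for every sufficiently small $\epsilon$, Algorithm B needs $\Omega(1/\epsilon)$ iterations on some problem with $n$ variables that satisfies (H) and has $L'=\ln(1/\epsilon)+O(1)$.*

*(b) Let $\gamma_0(1+\beta_1)>1$ and $1-2\beta_1+\beta_1^2/\gamma\le4\beta_1^2$. Then Algorithm B meets the tolerances in $O(n^2L')$ iterations on every problem satisfying (H).*

The second condition in (b) holds, for example, if $\beta_1=1/2$ and $\gamma\ge1/4$. Both proofs use the slacks $\phi_i(\alpha)=v_i(\alpha)-\gamma\mu(\alpha)$. By (5),

$$\phi_i(\alpha)=(1-\alpha)\phi_i(0)+\alpha\beta(1-\gamma)\mu+\alpha^2(\pi_i-\gamma\bar\pi).\tag{19}$$

**Proof of (b):** By (6), $\bar\pi\le(1-2\beta+\beta^2/\gamma)\mu/4\le\beta^2\mu$. Lemma 4.1 with $\nu=\beta$ shows that $\Phi$ never decreases while $\theta>0$. By (13), $\mu\ge(1-\rho/(1+\beta))\theta$ on every segment. So a halt can occur only at an optimal solution, and Lemma 4.2 applies at every iterate.

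For $\alpha$ at most a small constant times $n^{-2}$, equations (5) and (19) now give $\phi_i(\alpha)\ge0$, condition (4), and $\mu(\alpha)\ge(1-\alpha)\mu$. The last inequality preserves (18). Hence $\alpha_k=\Omega(n^{-2})$. □

**Proof of (a):** We use the problem of Section 3 with $d=1$, $I=\{1\}$ and $J=\{2\}$. One value of $K$ serves for all $a$ near $\beta$, and the initial residuals are bounded uniformly in such $a$ and in $\eta\le T$.

*The first step.* By (11), $\mu(\alpha)\ge1-\alpha$ exactly when $\alpha\le\beta/(a\kappa+\eta'/N)$, and (18) holds on this range. The bound tends to $1$ as $a\downarrow\beta$. Fix $a$ so close to $\beta$ that both residuals are within their tolerances beyond this range. Then (18) holds along the whole step, which ends where

$$(1-\gamma)\mu(\alpha)=(1-1/N)\alpha^2\eta'.$$

From here on, $M$ is a large number, $\eta$ is small in terms of $M$, and implied constants depend on neither. After the first step, $\mu_2=\Theta(\eta)$, $s_0=\Theta(\eta)$ and $-O(\eta)\le\tau(\theta_2)<0$. Since $\mu_2<\theta_2$, both residuals are now within tolerance, and (18) plays no further role.

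*The linear equations.* Let $t=\omega(1-2\tau)$, and let $t_k$ be its value at $\theta_k$. This is an increasing affine function of $\theta$ that vanishes at $\theta_*$, and $t_2\ge1$. On $[\theta_*,\theta_2]$ the solution of Lemma 3.2 is affine in $\theta$, with $\hat s=0$, $\hat u_1=t$ and $\hat u_i\ge1/2$ for $i\ne1$. So at the points of the run with these levels, (10) gives

$$s_i=O(\eta)\quad(i\ne1),\qquad t\,s_1=O(\eta).$$

By symmetry, the components of $u$ indexed by $F$ are equal. Solving $s=TS(u-\hat u)$ then expresses $u-\hat u$ as a fixed linear function of $s$. With $j\in F$,

$$u_0=\ell(\theta)-\frac{s_j}T,\qquad u_1=t+\frac{4s_2-6s_j}T,\qquad u_2=\omega+\frac{4(s_j-s_1)}T,\tag{20}$$

and row $0$ determines $u_F$.

*The Newton direction.* Call iteration $k\ge2$ *regular* if $t_k\ge M\eta$. At a regular iteration, $u_1=\Theta(t_k)$ and $u_i=\Theta(1)$ for $i\neq1$. Put $\lambda_i=\Delta u_i/u_i$ and $\Lambda=1+\max_{i\ne1}|\lambda_i|$. By (1),

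$$\Delta s_i/s_i=-\lambda_i-1+\beta\mu/v_i=-\lambda_i+O(1).\tag{21}$$

The linear equations above give

$$\Delta u_0=-\theta\frac{d\ell}{d\theta}+O(\eta\Lambda),\qquad\Delta u_1=-\theta\frac{dt}{d\theta}+O(\eta\Lambda),\qquad\Lambda=O\Big(1+\eta\Lambda+\frac{\eta|\lambda_1|}{t_k}\Big).$$

Substituting $|\lambda_1|=O((1+\eta\Lambda)/t_k)$, we get $\Lambda=O(1+\eta/t_k^2+(\eta+M^{-2})\Lambda)$. So $\Lambda=O(1+\eta/t_k^2)$ and $\eta\Lambda=O(\eta+M^{-2})$. It follows that $\Delta u_0<0$ and $-\lambda_1=\Theta(1/t_k)$.

*The gap stays of order $\eta$.* By (21), $\Delta s_0\ge-s_0$, so $s_0/\theta$ does not decrease during regular iterations. By (10), $\mu(\alpha)=\Omega(\eta)$ at each point of a regular step at which $t\ge0$. At such a point, (6) gives $s_1(\alpha)=O(\eta/t_k)$, so

$$u_1(\alpha)\ge\gamma\mu(\alpha)/s_1(\alpha)=\Omega(t_k).$$

By (20), $t=\Omega(t_k)$ there. By continuity, $t$ cannot reach zero during the step. Thus, for a constant $\delta_3>0$, we have $\mu_2\ge\delta_3\eta$, and every regular iteration satisfies

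$$t_{k+1}\ge\delta_3t_k,\qquad\mu_{k+1}\ge\delta_3\eta.\tag{22}$$

*The steps are short.* Suppose $M\eta\le t_k\le1/M$. Then $\Lambda=O(|\lambda_1|/M)$. By (21), $-\pi_1=\Theta(\mu/t_k^2)$ and $|\pi_i|=O(M^{-2})|\pi_1|$ for $i\ne1$. Fix $M$ so large that $\bar\pi<0$, that $\pi_i-\gamma\bar\pi>0$ for $i\ne1$, and that $\pi_1-\gamma\bar\pi\le\pi_1/2$.

Then neither (4) nor any $\phi_i$ with $i\ne1$ limits the step. Also $\alpha_k<1$ by (22). Hence $\phi_1(\alpha_k)=0$. If also $t_{k-1}\le1/M$, the same argument for the previous iteration gives $\phi_1(0)=0$. In that case (19) yields $\alpha_k=O(t_k^2)$, and with (22),

$$1/t_{k+1}-1/t_k=O(1).$$

By (22), the second iterate with $t_k\le1/M$ has $1/t_k\le M/\delta_3^2$. The iterations remain regular until $1/t_k$ exceeds $1/(M\eta)$. So there are $\Omega(1/\eta)$ iterations with $(x^k)^Tz^k\ge n\delta_3\eta$. Choosing $\eta$ with $\epsilon<n\delta_3\eta\le2\epsilon$ completes the proof. □
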